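\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ones}{\boldsymbol{1}}
\newcommand{\ind}[1]{[\![#1]\!]}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\begin{document}

\title{Tight hardness of approximating cutting-plane closures\\ for packing and covering integer programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bodur, Del Pia, Dey and Molinaro showed that the linear relaxation of a well-behaved packing or covering program estimates the value of its split closure within a factor of $2$. We prove that every smaller factor is NP-hard to achieve, for the split closure and for the Chv\'atal--Gomory closure. More generally, the best polynomial-time factor is $t+1$ for $t$ rounds of these cuts on covering programs. On packing programs it is $k+1$ for the $k$-branch split and $k$-aggregation closures, and $k$ for the $k$-lattice-free closure. For set covering, it is NP-hard to tell whether one round of Chv\'atal--Gomory cuts closes the whole integrality gap, or any fixed number of rounds of all these cuts closes less than one percent of it.

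\medskip
\noindent\textbf{Keywords.} Integer programming, packing, covering, split closure, lattice-free closure, rank, hardness of approximation
\end{abstract}

\section{Introduction}

The strength of a family of cutting planes is usually measured by optimizing over its \emph{closure} and recording how much of the \emph{integrality gap} is closed. Such computations have been carried out for Chv\'atal--Gomory (CG) cuts \cite{FL} and for split cuts \cite{BS}. They are expensive, and exact optimization over either closure is NP-hard \cite{CL,Eis,Lee,LPS}.

For packing and covering programs, a rough answer is cheap. Bodur, Del Pia, Dey and Molinaro \cite{BDDM} proved that, after a simple preprocessing, one round of split cuts changes the linear programming bound by a factor of at most $2$. For packing programs they also gave factors for multi-branch split cuts and lattice-free cuts. They deduced that a large integrality gap forces a large \emph{rank}; see \cite{BDDMP} for related results on aggregation cuts.

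These are worst-case factors, and they ignore everything about an instance except its linear programming value. One would like to do better by looking at the instance, and so to recognize when cuts will pay off. The approximation schemes known for CG closures of packing and covering programs \cite{BZ,EFRW,FHW,Mas} suggest that this might be possible.

We show that it is not, unless $\mathrm{P}=\mathrm{NP}$. In each setting below, it is NP-hard to distinguish instances on which the cuts gain almost the largest possible factor from instances on which they gain almost nothing. The linear relaxation is therefore an optimal polynomial-time estimate of these closures.

Section \ref{sec:prelim} fixes the definitions, and Section \ref{sec:results} states the results and compares them with earlier work. The proofs for packing are in Section \ref{sec:packing}, and those for covering are in Section \ref{sec:covering}.

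\section{Preliminaries}\label{sec:prelim}

We write $[t]=\{1,\dots,t\}$, $e_j$ for a unit vector, $\ones$ for the all-ones vector, $\chi_S$ for the incidence vector of $S$, and $x(S)=\sum_{j\in S}x_j$. The symbol $\ind{\cdot}$ equals $1$ if the enclosed statement holds and $0$ otherwise.

\paragraph{Sets.}
For nonnegative rational $(A,b)$, the set $\{x\in\R^n_+\mid Ax\le b\}$ is a \emph{packing polyhedron} and $\{x\in\R^n_+\mid Ax\ge b\}$ is a \emph{covering polyhedron}. As in \cite{BDDM}, they are \emph{well-behaved} if $A_{ij}\le b_i$ for all $i,j$. In the packing case this says that all unit vectors are feasible. A \emph{set covering polyhedron} has a $0/1$ matrix and $b=\ones$, so it is well-behaved. The packing polytope \emph{generated} by a finite set $X\subseteq\Q^n_+$ is
\[
\{x\ge 0\mid x\le y\text{ for some }y\in\conv X\}.
\]
Inputs are given by $(A,b)$ unless we say that they are given by generators.

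Objective vectors $c$ are nonnegative. We maximize over packing sets and minimize over covering sets. The optimal values over $P$ and $P\cap\Z^n$ are $z^{LP}$ and $z^I$.

\paragraph{Closures.}
Let $Q\subseteq\R^n_+$ be closed and convex.
\begin{itemize}
\item The \emph{CG closure} $\cC(Q)$ is obtained by adding $\pi^\top x\le\lfloor\delta\rfloor$ whenever $\pi\in\Z^n$ and $\pi^\top x\le\delta$ is valid for $Q$.
\item The \emph{$k$-branch split closure} $\cS^k(Q)$ is the intersection of the sets $\overline{\conv}(Q\setminus M)$, where $M$ is a union of at most $k$ split sets $\{x\mid\pi_0<\pi^\top x<\pi_0+1\}$ with $(\pi,\pi_0)$ integral. The \emph{split closure} is $\cS=\cS^1$, and $\cS(Q)\subseteq\cC(Q)$.
\item The \emph{$k$-lattice-free closure} $\cL^k(Q)$ is defined in the same way, with $M$ the interior of a full-dimensional polyhedron defined by at most $k$ inequalities such that $M\cap\Z^n=\emptyset$.
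\item The \emph{$k$-aggregation closure} $\cA^k(Q)$ \cite{BDDMP,DLZ} is the intersection of the sets
\[
\overline{\conv}\{x\in\Z^n_+\mid (a^i)^\top x\le b_i,\ i\in[k]\}
\]
over all choices of $k$ inequalities valid for $Q$.
\end{itemize}
The closures \emph{of order $k$} are $\cS^k$, $\cL^{k+1}$ and $\cA^k$, together with $\cC$ when $k=1$. All of them are monotone under inclusion and keep the integer points of $Q$.

We write $\cM^{(t)}(P)$ for the result of $t$ rounds of $\cM$, and $z^{\cM,t}$ for its optimal value. The \emph{$\cM$-rank of $(P,c)$} is the least $t$ with $z^{\cM,t}=z^I$.

The following comparison is the aggregation argument of \cite[Section 4.5]{BDDM}.

\begin{observation}\label{obs:agg}
If $Q\subseteq\R^n_+$ is a polyhedron and $\cM$ has order at most $q$, then $\cA^\ell(Q)\subseteq\cM(Q)$ for $\ell=2^q$.
\end{observation}

\begin{proof}
It suffices to consider multi-branch split and lattice-free closures. The complement of a removed set $M$ is a union of at most $\ell$ polyhedra $D_i$ that cover $\Z^n$. Take an inequality valid for $Q\setminus M$. By Farkas' lemma, for each $i$ there is an inequality valid for $Q$ that implies it on $D_i$. Every integer solution of these at most $\ell$ inequalities then satisfies it.
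\end{proof}

\paragraph{Thresholds.}
An algorithm \emph{estimates $z$ within $\alpha$} if it returns $\hat z$ with $\hat z\le z\le\alpha\hat z$. We say that $z$ has \emph{approximation threshold $\alpha$} if it can be estimated within $\alpha$ in polynomial time, while estimating it within any smaller constant is NP-hard.

\section{Main results}\label{sec:results}

Our reductions for inputs given by $(A,b)$ start from the following problem.

\begin{proposition}\label{prop:hyper}
For every integer $K\ge3$ and every $\eta\in(0,\frac12]$ there are an integer $m$ and constants $D>0$, $\gamma\in(0,1)$ with the following property. Consider hypergraphs $(V,E)$, with repeated edges allowed, in which each edge has between $K$ and $m$ vertices and each vertex lies in at most $D|E|/|V|$ edges. It is NP-hard to distinguish these two cases.
\begin{itemize}
\item \emph{Colorable:} $V$ has a partition $V_1,\dots,V_K$ such that every edge meets every class.
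\item \emph{Dense:} every $Y\subseteq V$ with $|Y|\ge\eta|V|$ contains at least $\gamma|E|$ edges.
\end{itemize}
\end{proposition}

Hardness of this kind, with far smaller edges, is due to Guruswami and Lee \cite{GL}. Appendix \ref{sec:app} gives a short proof of the version above, including the degree bound. Repeating all edges equally often preserves every condition, so we may assume that $|E|/|V|$ exceeds any given constant.

Both reductions use the set $U=E^p$, for a large constant $p$. The \emph{components} of $u=(f_1,\dots,f_p)\in U$ are the edges $f_i$. A \emph{selector} of $u$ is a set $\{v_1,\dots,v_p\}$ with $v_i\in f_i$ for all $i$. In the colorable case, every $u$ has a selector inside every class $V_\kappa$.

The rows of our instances are perturbations, indexed by selectors, of a few inequalities that define an integral polyhedron. A color class tells us which rows to average so that these inequalities become strict, and rounding then gives a very strong cut. In the dense case, no combination of the rows has this effect.

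\subsection{Packing}

We first record what the linear relaxation achieves.

\begin{proposition}\label{prop:packUB}
If $P$ is a well-behaved packing polytope and $\cM$ has order $k$, then $P\subseteq(k+1)^t\,\cM^{(t)}(P)$.
\end{proposition}

This is known for $\cC$ and $\cA^k$ \cite{BDDMP} and for $\cS$ \cite{BDDM}. For $\cS^k$ and $\cL^{k+1}$, the dimension-free factors per round in \cite{BDDM} are $2^k+1$ and $k+2$. We obtain $k+1$ from Olson's zero-sum theorem in Section \ref{sec:packUB}. Our main result for packing is that the factor for one round cannot be improved by any efficient algorithm.

\begin{theorem}\label{thm:pack}
Fix integers $q\ge k\ge1$ and $\epsilon\in(0,\frac12)$. Consider well-behaved packing polytopes with $c=\ones$, $z^I=1$ and $k+1\le z^{LP}\le k+1+\epsilon$. It is NP-hard to distinguish between
\begin{enumerate}
\item[(a)] $z^{\cM,1}\le1+\epsilon$ for every closure $\cM$ of order $k$, and
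\item[(b)] $z^{\cM,1}\ge k+1-\epsilon$ for every closure $\cM$ of order at most $q$.
\end{enumerate}
\end{theorem}

The integer optimum is known in advance here, so the difficulty lies entirely in the closure. The proof is in Section \ref{sec:packHard}. For polytopes given by generators we can treat any number of rounds.

\begin{theorem}\label{thm:gen}
Fix integers $q\ge k\ge1$, $r\ge t\ge1$ and $\epsilon\in(0,\frac14)$. Consider well-behaved packing polytopes given by generators, with $c=\ones$. It is NP-hard to distinguish between
\begin{enumerate}
\item[(a)] $z^{\cM,t}\le(1+\epsilon)(k+1)^{-t}z^{LP}$ for every closure $\cM$ of order $k$, and
\item[(b)] $z^{\cM,r}\ge(1-\epsilon)z^{LP}$ for every closure $\cM$ of order at most $q$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm:gen} is proved in Section \ref{sec:gen}. With Proposition \ref{prop:packUB}, the two theorems give exact thresholds.

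\begin{corollary}
For well-behaved packing polytopes, the optimal value after one round has approximation threshold
\begin{enumerate}
\item $2$ for CG cuts and for split cuts;
\item $k+1$ for $k$-branch split cuts and for $k$-aggregation cuts;
\item $k$ for $k$-lattice-free cuts, where $k\ge2$.
\end{enumerate}
For polytopes given by generators, the thresholds for $t$ rounds are the $t$-th powers of these numbers.
\end{corollary}

We do not determine the thresholds for $t\ge2$ rounds when the packing polytope is given by $(A,b)$.

\subsection{Covering}

For $t$ rounds of split cuts on covering polyhedra, \cite{BDDM} gives the factor $2^t$. The correct factor is linear in $t$.

\begin{proposition}\label{prop:covUB}
If $P$ is a well-behaved covering polyhedron, then $(t+1)P\subseteq\cS^{(t)}(P)\subseteq\cC^{(t)}(P)$.
\end{proposition}

The matching hardness result holds for every $t$, and already for set covering.

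\begin{theorem}\label{thm:cov}
Fix integers $q\ge1$, $r\ge t\ge1$ and $\epsilon\in(0,1)$. Consider weighted set covering instances with $z^I=t+1$ and $1\le z^{LP}\le1+\epsilon$. It is NP-hard to distinguish between
\begin{enumerate}
\item[(a)] $z^{\cC,t}=z^{\cS,t}=t+1$, and
\item[(b)] $z^{\cM,r}\le1+\epsilon$ for every closure $\cM$ of order at most $q$.
\end{enumerate}
\end{theorem}

The main step in the proof is Lemma \ref{lem:survive}, which constructs cheap points that survive $r$ rounds. One cannot afford to scale these points up slightly in each round, because the next round could amplify that loss by rounding. The construction therefore keeps one linear equation exactly.

\begin{corollary}\label{cor:cov}
For well-behaved covering polyhedra and every $t\ge1$, both $z^{\cC,t}$ and $z^{\cS,t}$ have approximation threshold $t+1$.
\end{corollary}

By Proposition \ref{prop:covUB}, the split rank of $(P,c)$ is at least $\lceil z^I/z^{LP}\rceil-1$. Taking $\epsilon<1/t$ in Theorem \ref{thm:cov} shows that one cannot efficiently tell whether this bound is exact or far off.

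\begin{corollary}
Fix $q\ge 1$ and $r\ge t\ge1$. Among set covering instances with $\lceil z^I/z^{LP}\rceil-1=t$, it is NP-hard to distinguish those whose CG rank and split rank equal $t$ from those whose $\cM$-rank exceeds $r$ for every $\cM$ of order at most $q$. In particular, the CG rank and the split rank of $(P,c)$ are NP-hard to estimate within any constant factor.
\end{corollary}

The earlier hardness results \cite{CL,Eis,Lee,LPS} concern exact separation, membership or emptiness. We know of no earlier constant-factor inapproximability result for these closures on well-behaved instances.

Our results are consistent with the approximation schemes of \cite{BZ,EFRW,FHW,Mas}. Those schemes build a relaxation of the \emph{integer hull} whose bound is nearly as strong as that of the closure, and possibly much stronger. Corollary \ref{cor:cov} shows that this overshoot is unavoidable. Unless $\mathrm{P}=\mathrm{NP}$, no tractable relaxation of the \emph{closure} has a better constant guarantee than the original linear program.

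\section{Proofs for packing problems}\label{sec:packing}

We begin with the cut used in case (a) of both packing theorems.

\begin{lemma}\label{lem:cut}
Let $S$ be the disjoint union of nonempty sets $G_0,\dots,G_{k-1}$, and let $\theta>0$. Suppose that a closed convex set $Q\subseteq\R^n_+$ satisfies
\begin{equation}\label{eq:krows}
(1+\theta)\,x(G_0)\le2,\qquad x(G_j)+\theta\,x(S\setminus G_j)\le1\quad(j\in[k-1]).
\end{equation}
Then $x(S)\le1$ is valid for $\cM(Q)$ for every closure $\cM$ of order $k$.
\end{lemma}

\begin{proof}
Let
\[
M=\{x\mid x(S)>1,\ x(G_0)<2,\ x(G_j)<1\text{ for }j\in[k-1]\}.
\]
This open set is nonempty and contains no integer point. If $x\ge0$ satisfies \eqref{eq:krows} and $x(G_j)\ge1$ for some $j\ge1$, then $x(S)=1$. So every nonnegative solution of \eqref{eq:krows} with $x(S)>1$ lies in $M$. This proves the claim for $\cL^{k+1}$ and $\cA^k$.

A nonnegative point of $M$ has $0<x(G_j)<1$ for some $j\ge1$, or else $1<x(G_0)<2$. This proves the claim for $\cS^k$. For $k=1$ the inequality is a CG cut.
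\end{proof}

\subsection{Proof of Proposition \ref{prop:packUB}}\label{sec:packUB}

Olson's theorem \cite{Ols} states that, for a prime $s$, every sequence of more than $k(s-1)$ elements of $(\Z/s\Z)^k$ has a nonempty subsequence with sum zero.

\begin{lemma}\label{lem:round}
For $x\in\R^n_+$ and $\Pi\in\Z^{k\times n}$ there is $y$ with $0\le y\le x$, $\Pi y\in\Z^k$ and $\ones^\top(x-y)\le k$.
\end{lemma}

\begin{proof}
Take a prime $s$ and list $\lfloor sx_j\rfloor$ copies of the $j$-th column of $\Pi$, for each $j$. Remove subsequences with sum zero modulo $s$ until at most $k(s-1)$ terms remain. Let $sy_j$ be the number of removed copies of column $j$. Then $0\le y\le x$, $\Pi y\in\Z^k$ and $\ones^\top(x-y)\le k+n/s$. The first two conditions define a compact set, so we may let $s\to\infty$.
\end{proof}

Let $Q$ be a well-behaved packing polytope. We show that $Q\subseteq(k+1)\cM(Q)$. The case of $\cC$ follows from that of $\cS$.

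\emph{Case of $\cS^k$ and $\cL^{k+1}$.} For each removed set $M$ there is an integer matrix $\Pi$ with at most $k$ rows such that $y\notin M$ whenever $\Pi y$ is integral. This is clear for split sets.

Now let $M$ be the interior of a lattice-free polyhedron $L$ with at most $k+1$ inequalities. Its normals span a space of dimension at most $k$, since otherwise $L$ would contain arbitrarily large balls. By Lov\'asz's theorem \cite{BCCZ,Lov}, $L$ lies in a lattice-free polyhedron whose lineality space $W$ is rational. The codimension $d$ of $W$ is at most $k$. Choose $\Pi$ with kernel $W$ and $\Pi\Z^n=\Z^d$. If $\Pi y$ is integral, then $y\in\Z^n+W$, so $y\notin M$.

Let $a^\top x\le\delta$ be valid for $Q\setminus M$. The origin and the unit vectors give $\delta\ge0$ and $a_j\le\delta$. Given $x\in Q$, obtain $x'\in Q$ by setting to zero the coordinates with $a_j<0$. Applying Lemma \ref{lem:round} to $x'$ gives $y\in Q\setminus M$ with
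\[
a^\top x\le a^\top y+a^\top(x'-y)\le(k+1)\delta .
\]

\emph{Case of $\cA^k$.} Setting the negative coefficients of a valid inequality to zero keeps it valid for $Q$ and strengthens it on $\R^n_+$. So we may assume that the $k$ inequalities have nonnegative coefficients. Let $H$ be the convex hull of their nonnegative integer solutions. It has the same recession cone as their nonnegative real solutions. A vertex $x$ of the latter set has at most $k$ nonzero coordinates, and therefore
\[
x=\lfloor x\rfloor+\sum_j(x_j-\lfloor x_j\rfloor)e_j\in(k+1)H .
\]

To iterate, let $Q_j=\conv\big((k+1)^{-j}P\cup\{e_1,\dots,e_n\}\big)$. These are well-behaved packing polytopes with $Q_0=P$ and $Q_{j+1}\subseteq\cM(Q_j)$. Monotonicity gives $Q_t\subseteq\cM^{(t)}(P)$. \qed

\subsection{Proof of Theorem \ref{thm:pack}}\label{sec:packHard}

Let $\ell=2^q$. Choose $K\ge3$ and $\eta\in(0,\frac12]$ such that
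\[
\frac{k+1}{K-1}\le\epsilon,\qquad\frac{k+1}{1+2k\ell\eta}\ge k+1-\epsilon .
\]
Take a hypergraph from Proposition \ref{prop:hyper} with $|E|\ge|V|$. Choose $p$ with $(1-\gamma)^p\le\eta$, and put $U=E^p$ and $\theta=1/(km)$.

The variables are $x_{j,u,v}\ge0$ for $j\in\{0,\dots,k-1\}$, $u\in U$ and $v\in V$. For every $u\in U$ and every selector $T$ of $u$, the polytope $P$ has the rows
\begin{align}
\frac12\sum_{u'\in U}\sum_{v\in V}\big(1+\theta\ind{u'=u}-\ind{v\in T}\big)\,x_{0,u',v}&\le1,\label{eq:row0}\\
\sum_{u'\in U}\sum_{v\notin T}x_{j,u',v}+\theta\sum_{j'\ne j}\sum_{v\in V}x_{j',u,v}&\le1\qquad(j\in[k-1]).\label{eq:rowj}
\end{align}
The instance has polynomial size. All coefficients lie in $[0,1]$, so it is well-behaved.

Define the integer vectors
\[
g^{u',v}=2e_{0,u',v}+\sum_{j\in[k-1]}e_{j,u',v},
\]
and let $x^*$ be their average over $U\times V$. Then $\ones^\top x^*=k+1$. At $g^{u',v}$, the left side of each row belonging to $(u,T)$ is at most
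\begin{equation}\label{eq:eval}
1+\tfrac1m\ind{u'=u}-\ind{v\in T}.
\end{equation}

\subsubsection{The values $z^{LP}$ and $z^I$}

Averaging \eqref{eq:eval} and using $|U|\ge|V|$ shows that $x^*\in P$. Hence $z^{LP}\ge k+1$.

For the upper bound, take an edge $f$, the tuple $u=(f,\dots,f)$ and its selectors $\{v\}$ with $v\in f$. Average the rows over these selectors, of which there are at least $K$. The variables with first index $0$ then sum to at most $2K/(K-1)$. Those with any other fixed first index sum to at most $K/(K-1)$. Hence $z^{LP}\le k+1+\epsilon$.

To see that $z^I=1$, consider $e_{j,u,v}+e_{j',u',v'}$ with $j\ge j'$, where the two terms may coincide. Edges have at least three vertices, so $u'$ has a selector $T$ that avoids $v$ and $v'$. The $j$-th row belonging to $(u',T)$ is violated.

\subsubsection{The colorable case}

Fix $\kappa\in[K]$. Let $G_j$ be the set of triples $(j,u,v)$ with $v\notin V_\kappa$, and let $S_\kappa=\bigcup_jG_j$. For every $u$ choose a selector inside $V_\kappa$, and average the corresponding rows over $u$. After dropping the variables outside $S_\kappa$, we obtain \eqref{eq:krows} with $\theta/|U|$ in place of $\theta$.

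By Lemma \ref{lem:cut}, $x(S_\kappa)\le1$ holds on every closure of order $k$. Each triple lies in $K-1$ of the sets $S_\kappa$. Summing over $\kappa$ gives $\ones^\top x\le K/(K-1)\le1+\epsilon$.

\subsubsection{The dense case}

We claim that an inequality valid for $P$ is violated by at most a $2\eta$ fraction of the vectors $g^{u,v}$. By Farkas' lemma it suffices to consider a nonnegative combination of the rows \eqref{eq:row0} and \eqref{eq:rowj}.

Let $\lambda(u)$ be the total multiplier of the rows belonging to $u$. Let $\mu(v)$ be the total multiplier of the rows whose selector contains $v$. By \eqref{eq:eval}, the vector $g^{u,v}$ satisfies the combination if $\lambda(u)\le m\mu(v)$.

Let $Y$ consist of $\lceil\eta|V|\rceil$ vertices with the smallest values of $\mu$, and let $\tau=\max_{v\in Y}\mu(v)$. At most an $\eta$ fraction of the vertices have $\mu(v)<\tau$. If $u$ has a component $f\subseteq Y$, then every selector of $u$ meets $f$, so
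\[
\lambda(u)\le\sum_{v\in f}\mu(v)\le m\tau .
\]
Since the hypergraph is dense, at most a $(1-\gamma)^p\le\eta$ fraction of the tuples have no such component. This proves the claim.

Now take $\ell$ inequalities valid for $P$, and let $H$ be the convex hull of their nonnegative integer solutions. All but a $2\ell\eta$ fraction of the $g^{u,v}$ lie in $H$. The others lie in $(k+1)H$, because $H$ contains the unit vectors. As $0\in H$, we get $x^*\in(1+2k\ell\eta)H$.

Thus $x^*/(1+2k\ell\eta)\in\cA^\ell(P)$, and (b) follows from Observation \ref{obs:agg}. \qed

\subsection{Proof of Theorem \ref{thm:gen}}\label{sec:gen}

We use the hardness of graph coloring, in the form proved by Feige and Kilian \cite{FK} and derandomized by Zuckerman \cite{Zuc}: for every $\zeta>0$, it is NP-hard to distinguish $n$-vertex graphs with chromatic number at most $n^\zeta$ from those with independence number at most $n^\zeta$.

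Let $\ell=2^q$, and choose a rational $\eta\in(0,\frac12]$ with $(1+3\eta)^{-r}\ge1-\epsilon$. Put $R=\lceil2\ell^2/\eta^2\rceil$ and $\zeta=1/(4R)$. Given a graph on $[n]$, with $n$ large, let $h=\lfloor\sqrt n\rfloor$ and $x^*=\ones/(h+1)$.

Let $P$ be generated by $x^*$ and the incidence vectors of all cliques with at most $R$ vertices. It is well-behaved, it has polynomially many generators, and $z^{LP}=n/(h+1)$.

\subsubsection{Small chromatic number}

The argument extends the doubling proof for clique inequalities \cite{Har}. Let $\cM$ have order $k$, and put $s_i=(k+1)^ih+1$. We show by induction that $x(S)\le1$ holds on $\cM^{(i)}(P)$ for every independent set $S$ of size $s_i$. For $i=0$, all generators satisfy it.

Partition an independent set $S$ of size $s_{i+1}$ into a set $G_0$ of size $2s_i-1$ and sets $G_1,\dots,G_{k-1}$ of size $s_i-1$. Averaging over the $s_i$-subsets of $G_0$ gives $x(G_0)\le2-1/s_i$. Averaging over the sets $G_j\cup\{v\}$ with $v\in S\setminus G_j$ gives
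\[
x(G_j)+\frac{x(S\setminus G_j)}{|S\setminus G_j|}\le1\qquad(j\in[k-1]).
\]
Lemma \ref{lem:cut} completes the induction.

Split each color class into sets of size $s_t$ and one smaller remainder. On $P$, the variables in a remainder sum to at most $s_t/s_0\le(k+1)^t$. Therefore
\[
z^{\cM,t}\le n/s_t+n^\zeta(k+1)^t=(1+o(1))(k+1)^{-t}z^{LP}.
\]

\subsubsection{Small independence number}

Let $x^j=(1+3\eta)^{-j}x^*$, and let $Q_j$ be generated by $x^j$ and the same cliques as $P$. By Observation \ref{obs:agg} and monotonicity, it suffices to prove that $Q_{j+1}\subseteq\cA^\ell(Q_j)$.

Take $\ell$ inequalities valid for $Q_j$. As in Section \ref{sec:packUB}, we may assume that they have the form $(a^i)^\top x\le1$ with $a^i\ge0$. The convex hull $H$ of their nonnegative integer solutions is down-closed in $\R^n_+$ and contains the clique generators. Let
\[
S=\{v\mid a^i_v>\eta/\ell\text{ for some }i\},
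\]
so that $x^j(S)\le\ell^2/\eta$. Write $x^j=x'+x''$, where $x'$ is supported on $S$ and $x''$ on its complement.

By the Ramsey bound, any $(n^\zeta+1)^R=O(n^{1/4})$ vertices contain a clique of size $R$. So $S$ can be partitioned into $R$-cliques and $O(n^{1/4})$ single vertices. The coordinates of $x^j$ are equal and are $O(n^{-1/2})$. For large $n$ this gives
\[
x'\in\Big(\frac{\ell^2}{\eta R}+O(n^{-1/4})\Big)H\subseteq\eta H .
\]

The point $(1-\eta)x''$ lies in the polytope
\[
\{x\in[0,1]^n\mid x(S)=0,\ (a^i)^\top x\le1-\eta\text{ for }i\in[\ell]\}.
\]
A vertex of this polytope has at most $\ell$ fractional coordinates. Rounding them up raises each left side by at most $\eta$, so it gives a point of $H$. Hence $(1-\eta)x''\in H$.

Altogether $x^j\in\big(\eta+\frac1{1-\eta}\big)H\subseteq(1+3\eta)H$, that is, $x^{j+1}\in H$. \qed

\section{Proofs for covering problems}\label{sec:covering}

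\subsection{Proof of Proposition \ref{prop:covUB}}

By monotonicity it suffices to show that $(j+1)P\subseteq\cS(jP)$ for every integer $j\ge1$. Let $x\in(j+1)P$ and $\pi\in\Z^n$. Lemma \ref{lem:round} gives $y$ with $0\le y\le x$, $\pi^\top y\in\Z$ and $\ones^\top(x-y)\le1$. Since $P$ is well-behaved, $Ay\ge Ax-b\ge jb$.

All points of $y+\Z^n_+$ thus lie in $jP$ and outside every split set with normal $\pi$. Their convex hull contains $x$. \qed

\subsection{Proof of Theorem \ref{thm:cov}}

We fix the constants in the following order. Let $\ell=2^q$, and define
\[
C_0=1,\qquad C_{j+1}=4r\ell\,C_j+1 .
\]
Choose an integer $K\ge\max\{3,\,2r,\,(t+1)C_r/\epsilon\}$. Let $m,D,\gamma$ be given by Proposition \ref{prop:hyper} for this $K$ and $\eta=\frac12$. For an integer $p\ge2$ put
\[
\delta=p(1-\gamma)^{p-1},\qquad\delta_0=2\delta,\qquad\delta_{j+1}=\delta+D\sqrt{p^3\ell\,\delta_j}\,.
\]
Each $\delta_j$ decays exponentially in $p$, so we can fix $p$ with $\delta_0,\dots,\delta_r\le1$. Given the hypergraph, let $U=E^p$. By repeating edges we may assume that
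\begin{equation}\label{eq:large}
\delta|U|\ge t|V|,\qquad |U|\le(1+\epsilon)(|U|-t).
\end{equation}

The variables are $x\in\R^U_+$ and $y\in\R^V_+$. For all $u_1,\dots,u_t\in U$, not necessarily distinct, and all selectors $T_i$ of $u_i$, the set covering polyhedron $P$ has the row
\begin{equation}\label{eq:cover}
x\big(U\setminus\{u_1,\dots,u_t\}\big)+y(T_1\cup\dots\cup T_t)\ge1 .
\end{equation}
The objective is
\[
x(U)+\frac{t+1}{K}\,y(V).
\]
The instance has polynomial size. If $f$ is a component of $u$, then every selector of $u$ meets $f$, and so $(e_u,\chi_f)\in P$.

\subsubsection{The values $z^{LP}$ and $z^I$}

The point $(\ones/(|U|-t),\,0)$ is feasible, so $z^{LP}\le1+\epsilon$. For an edge $f$, take all $u_i=(f,\dots,f)$ and all $T_i=\{v\}$, and average \eqref{eq:cover} over $v\in f$. This gives $x(U)+y(V)/K\ge1$, so $z^{LP}\ge1$.

Setting $t+1$ distinct coordinates of $x$ to one is feasible, so $z^I\le t+1$. Conversely, consider an integer solution with $x(U)\le t$, and choose $u_1,\dots,u_t$ to include the support of $x$. By \eqref{eq:cover}, some $u_i$ has no selector that avoids the support of $y$. Hence that support contains a whole component of $u_i$, and $y(V)\ge K$. So $z^I=t+1$.

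\subsubsection{The colorable case}

Fix $\kappa\in[K]$. We claim that, for $0\le j\le t$, the set $\cC^{(j)}(P)$ satisfies
\begin{equation}\label{eq:induct}
x(U\setminus N)+(j+1)\,y(V_\kappa)\ge j+1\qquad\text{for all }N\subseteq U\text{ with }|N|=t-j .
\end{equation}
For $j=0$, use \eqref{eq:cover} with selectors inside $V_\kappa$.

For $j\ge1$, let $s=|U\setminus N|\ge2$. Average the inequalities of round $j-1$ for the sets $N\cup\{u\}$ with $u\notin N$. The result is
\[
(1-1/s)\,x(U\setminus N)+j\,y(V_\kappa)\ge j .
\]
Multiply it by $\lambda=\min\{s/(s-1),(j+1)/j\}>1$. By nonnegativity, the left side of \eqref{eq:induct} is then at least $\lambda j>j$ on $\cC^{(j-1)}(P)$. Rounding up proves the claim.

Averaging \eqref{eq:induct} for $j=t$ over $\kappa$ shows that the objective is at least $t+1$ on $\cC^{(t)}(P)$. Since $z^{\cC,t}\le z^{\cS,t}\le z^I$, case (a) holds.

\subsubsection{The dense case}

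Let $h=\lfloor|V|/(2r)\rfloor$. Since $|V|\ge K\ge2r$, we have $h\ge|V|/(4r)$.

For $Z\subseteq V$, call a tuple $u$ \emph{$Z$-good} if at least two of its $p$ positions hold edges disjoint from $Z$. If $|Z|\le|V|/2$, then at least a $\gamma$ fraction of the edges are disjoint from $Z$. A tuple that is not $Z$-good has $p-1$ positions whose edges all meet $Z$. By a union bound, at most a $\delta$ fraction of the tuples are not $Z$-good.

For $0\le j\le r$, call a pair $(X,Z)$ with $X\subseteq U$ and $Z\subseteq V$ \emph{$j$-admissible} if
\[
|X|\ge\delta_j|U|,\qquad|Z|\le(r-j)h .
\]
Let $X_Z$ be the set of $Z$-good tuples in $X$. Then $|X_Z|\ge(\delta_j-\delta)|U|>0$, and we define
\[
w_j(X,Z)=\Big(\frac{1}{|X_Z|}\,\chi_{X_Z},\ \frac{C_j}{|V|}\,\chi_{V\setminus Z}\Big).
\]
Let $Q_j$ be the sum of the nonnegative orthant and the convex hull of
\begin{itemize}
\item the points $w_j(X,Z)$ for all $j$-admissible pairs, and
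\item the points $(e_u,\chi_f)$, where $f$ is a component of $u$.
\end{itemize}
Each $Q_j$ is a polyhedron.

\begin{lemma}\label{lem:base}
$Q_0\subseteq P$.
\end{lemma}

\begin{proof}
It remains to check \eqref{eq:cover} at $w_0(X,Z)$. If no $u_i$ lies in $X_Z$, the first term equals $1$. Otherwise some $u_i$ has a component disjoint from $Z$, so $T_i$ contains a vertex outside $Z$. The left side is then at least $1-t/|X_Z|+1/|V|$, which is at least $1$ by \eqref{eq:large}.
\end{proof}

The next lemma chooses one component from each tuple in a small set, without using any vertex too often.

\begin{lemma}\label{lem:balance}
Let $B$ be a set of at most $\sigma|U|$ tuples, all $Z$-good. Then each $u\in B$ has a component $f(u)$ disjoint from $Z$ such that
\[
|\{u\in B\mid v\in f(u)\}|\le D\sqrt{p^3\sigma}\;\frac{|U|}{|V|}\qquad\text{for every }v\in V .
\]
\end{lemma}

\begin{proof}
Repeated edges count as distinct elements of $E$. Let $d(f)$ be the number of tuples in $B$ that have $f$ as a component, so that $\sum_fd(f)\le p\sigma|E|^p$. For each $u\in B$, take two positions whose edges avoid $Z$. Let $f(u)$ be the one of these two edges with the smaller value of $d$, breaking ties arbitrarily.

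Suppose that an edge $f$ is chosen $a\ge1$ times. Then $a\le d(f)$. Each tuple that chose $f$ has, in another position, an edge $f'$ with $d(f')\ge a$. There are at most $p\sigma|E|^p/a$ such edges $f'$. Counting the two positions and the remaining $p-2$ entries gives
\[
a\le p^2|E|^{p-2}\cdot\frac{p\sigma|E|^p}{a},
\qquad\text{so}\qquad
a\le\sqrt{p^3\sigma}\,|E|^{p-1}.
\]
The lemma follows because each vertex lies in at most $D|E|/|V|$ edges.
\end{proof}

\begin{lemma}\label{lem:survive}
$Q_{j+1}\subseteq\cA^\ell(Q_j)$ for $0\le j<r$.
\end{lemma}

\begin{proof}
Take $\ell$ inequalities valid for $Q_j$,
\begin{equation}\label{eq:ell}
(a^i)^\top x+(b^i)^\top y\ge d_i\qquad(i\in[\ell]).
\end{equation}
Their coefficients are nonnegative. The convex hull $H$ of their nonnegative integer solutions is therefore closed under adding nonnegative vectors. It contains all the points $(e_u,\chi_f)$ in the definition of $Q_j$. It remains to show that $w_{j+1}(X,Z)\in H$ for each $(j+1)$-admissible pair $(X,Z)$.

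\emph{Step 1: few tuples are exceptional.} For each $i$, let $Z_i$ consist of $h$ vertices of $V\setminus Z$ with the largest coefficients $b^i_v$. Put
\[
\beta_i=\min_{v\in Z_i}b^i_v,\qquad B_i=\{u\in U\mid a^i_u+C_j\beta_i<d_i\}.
\]
We claim that $|B_i|<\delta_j|U|$. Otherwise $(B_i,Z\cup Z_i)$ is $j$-admissible, and $(x,y)=w_j(B_i,Z\cup Z_i)$ lies in $Q_j$.

Here $x$ is a probability vector supported on $B_i$, so $(a^i)^\top x<d_i-C_j\beta_i$. Also $y(V)\le C_j$, and $b^i_v\le\beta_i$ on the support of $y$, so $(b^i)^\top y\le C_j\beta_i$. This contradicts the validity of \eqref{eq:ell}.

Let $B=X_Z\cap(B_1\cup\dots\cup B_\ell)$. Choose components $f(u)$ for $u\in B$ by Lemma \ref{lem:balance}, with $\sigma=\ell\delta_j$.

\emph{Step 2: a random integer solution.} Choose $u\in X_Z$ and $v_i\in Z_i$, for $i\in[\ell]$, uniformly and independently. Set
\[
(\tilde x,\tilde y)=
\begin{cases}
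\big(e_u,\ C_j\sum_{i\in[\ell]}e_{v_i}\big)&\text{if }u\notin B,\\[2pt]
\big(e_u,\ \chi_{f(u)}\big)&\text{if }u\in B .
\end{cases}
\]
In the first case, the left side of the $i$-th inequality is at least $a^i_u+C_j\beta_i\ge d_i$. In the second case, the point lies in $Q_j$. So $(\tilde x,\tilde y)$ is always an integer solution of \eqref{eq:ell}, and its mean lies in $H$.

\emph{Step 3: its mean.} The mean of $\tilde x$ is exactly $\chi_{X_Z}/|X_Z|$, and $\tilde y$ vanishes on $Z$. Recall that $|X_Z|\ge(\delta_{j+1}-\delta)|U|=D\sqrt{p^3\ell\,\delta_j}\,|U|$. For $v\notin Z$ we therefore have
\[
\mathbb{E}[\tilde y_v]
\le\frac{\ell C_j}{h}+\frac{D\sqrt{p^3\ell\,\delta_j}\;|U|}{|X_Z|\,|V|}
\le\frac{4r\ell\,C_j+1}{|V|}
=\frac{C_{j+1}}{|V|}.
\]
Thus $w_{j+1}(X,Z)$ is coordinatewise at least a point of $H$, so it lies in $H$.
\end{proof}

Let $\cM$ have order at most $q$. Lemmas \ref{lem:base} and \ref{lem:survive}, Observation \ref{obs:agg} and monotonicity give $Q_r\subseteq\cM^{(r)}(P)$. The pair $(U,\emptyset)$ is $r$-admissible, and the objective value of $w_r(U,\emptyset)$ is
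\[
1+\frac{(t+1)C_r}{K}\le1+\epsilon .
\]
So case (b) holds, which proves Theorem \ref{thm:cov}. \qed

\appendix
\section{Additional proofs}\label{sec:app}

\begin{proof}[Proof of Proposition \ref{prop:hyper}]
A \emph{label cover} instance consists of a bipartite graph with sides $I,J$, alphabets $\Sigma,\Sigma'$, and a map $\pi_{iw}\colon\Sigma\to\Sigma'$ for each adjacent pair $i\in I$, $w\in J$. A labeling $\lambda$ satisfies the pair if $\pi_{iw}(\lambda(i))=\lambda(w)$.

We use the following standard result \cite{ALMSS,Fei,Raz}. For every $s>0$, it is NP-hard to distinguish instances in which all pairs can be satisfied from those in which no labeling satisfies more than an $s$ fraction. This holds for biregular graphs whose degrees and alphabet sizes depend only on $s$. Choose
\[
s<\frac{\eta}{4K\ln(2/\eta)} .
\]

Let $V$ consist of all pairs $(w,\phi)$ with $w\in J$ and $\phi\colon\Sigma'\to[K]$. For $i\in I$, $\sigma\in\Sigma$ and $\kappa\in[K]$, put
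\[
R(i,\sigma,\kappa)=\{(w,\phi)\mid w\text{ is adjacent to }i,\ \phi(\pi_{iw}(\sigma))=\kappa\}.
\]
To form an edge, choose $i\in I$, and then one vertex from each of the $m=|\Sigma|K$ sets $R(i,\sigma,\kappa)$. Every $i$ gives the same constant number $N$ of edges, counted with repetition.

For fixed $i$ and $\sigma$ the $K$ sets are disjoint, so every edge has between $K$ and $m$ vertices. Let $d$ be the degree of the nodes in $I$. Each $w$ is adjacent to a $d/|J|$ fraction of $I$, so each vertex lies in at most that fraction of the edges. The degree bound thus holds with $D=dK^{|\Sigma'|}$.

If $\lambda$ satisfies all pairs, give $(w,\phi)$ the color $\phi(\lambda(w))$. Every vertex of $R(i,\lambda(i),\kappa)$ has color $\kappa$, so every edge meets every class.

Now suppose that no labeling satisfies more than an $s$ fraction of the pairs, and let $|Y|\ge\eta|V|$. Call $w$ \emph{rich} if $Y$ contains at least an $\eta/2$ fraction of the vertices $(w,\phi)$. At least an $\eta/2$ fraction of $J$ is rich.

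For rich $w$, let $\Lambda_w$ be the set of labels $\tau\in\Sigma'$ such that $\{\phi(\tau)\mid(w,\phi)\in Y\}\ne[K]$. Then $(1-1/K)^{|\Lambda_w|}\ge\eta/2$, so $|\Lambda_w|\le K\ln(2/\eta)$.

Call $i$ \emph{blocked} if some $R(i,\sigma,\kappa)$ misses $Y$, and label $i$ with such a $\sigma$. Then $\pi_{iw}(\sigma)\in\Lambda_w$ for every rich neighbor $w$ of $i$.

Suppose that less than an $\eta/4$ fraction of $I$ is unblocked. By biregularity, at least an $\eta/4$ fraction of the adjacent pairs then join a blocked node to a rich node. Label each rich $w$ with a uniformly random element of $\Lambda_w$, if this set is nonempty, and label the remaining nodes arbitrarily. The expected fraction of satisfied pairs is at least $\eta/(4K\ln(2/\eta))>s$, a contradiction.

So at least an $\eta/4$ fraction of $I$ is unblocked. Each unblocked $i$ gives an edge contained in $Y$, and we may take $\gamma=\eta/(4N)$.
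\end{proof}

\end{document}
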